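# Random Thresholds Allow Unlimited Data Reuse in Value Equivalent Model Learning on Monotone Improvement Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value equivalent model is trained to predict a planner's value functions, which themselves depend on the training data. Standard analyses pay for this with fresh samples at every iteration, or with a covering number of the value functions. We show that neither is needed when the value functions are bounded and pointwise monotone in the iteration. Each stored outcome receives one random threshold, and is used only through whether its target exceeds that threshold. If the Bellman backups lie in a given class, least squares on these bits is accurate at every iteration, at the worst-case rate of a single regression. This gives policy gradient guarantees with no policy class term. It also gives a polynomial-time algorithm for $d$-dimensional linear MDPs with regret $\tilde O(d\sqrt K)$ for every number of episodes $K$, at a fixed discount factor. For a finite model class and a known sampling distribution, we prove a similar uniform guarantee for a perturbed leader trained on the past value functions.

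## 1 Introduction

A model that is used for planning only has to predict the value functions that the planner queries [7, 9]. A natural choice of such functions is the path traced by policy improvement [4]. Zhang, Wang and Zhao [25] propose to train the model on this path with follow-the-leader algorithms and to use it for policy gradient. Their analysis gives the learner exact losses. In practice the losses are computed from stored transitions, and every new value function has been shaped by those same transitions. It is then unclear how many policy updates one data set can support.

There are two standard answers. The first uses each sample for only one value function, as in iterative value-aware model learning [7] and value-targeted regression [3]. The second takes a union bound over all value functions that the planner could produce. For softmax actors this introduces a policy class that grows with the number of updates [23]. For optimistic planners it introduces a class of bonuses [22], which costs a factor $\sqrt d$ in linear MDPs [11].

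We show that the order structure of the improvement path removes both costs. Attach one uniform threshold $U$ to each transition $(x,r,s')$, keep it forever, and replace the target $r+\gamma V(s')$ by the bit $\mathbf 1\{U\le r+\gamma V(s')\}$. Suppose that the value functions are pointwise monotone in the iteration and that outcomes are used only through these bits. Then the whole interaction has exactly the law it would have if the bits were computed from the *expected* targets (Theorem 1). The planner may be arbitrary and may run forever. This idea gives three results.

- **Model learning.** If the backups lie in a class $\mathcal Q$, least squares is accurate at all iterations at once, with an error set by the covering number of $\mathcal Q$ alone (Theorem 2). Natural policy gradient with a pessimistic critic then converges at rate $1/T$ from one data set, up to a statistical error that does not depend on $T$ (Theorem 3).
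- **Exploration.** Optimistic value iteration needs no cover of its bonuses. In linear MDPs this gives regret $\tilde O(d\sqrt K)$ for all $K$ in polynomial time, at a fixed horizon (Theorem 4). The polynomial-time bounds known to us are $\tilde O(d^{3/2}\sqrt K)$ [11], or $\tilde O(d\sqrt K)$ plus terms of order $d^6$ or more [2, 10]. The method of [24] has no such term but is not known to be efficient.
- **Following the leader.** Take a finite model class and a known sampling distribution. If some model is value equivalent on the realized path, a perturbed leader trained on the past value functions has cumulative squared Hellinger error $O(\log|\mathcal F|/n)$ from $n$ expected samples, however long the path is (Theorem 5).

The closest idea comes from contagion models. The threshold construction of Sellke [19] and the live-edge equivalence of Kempe, Kleinberg and Tardos [15] defer random choices along a growing set, and Theorem 1 is an adaptive, real-valued version of that argument. Nested adaptive revelation also appears in multiple testing [16]. General adaptive queries are usually handled through differential privacy [6], which can charge each sample only for the queries that it affects [14]. In RL, monotone iterates reduce the variance of tabular value iteration with fresh samples [13], and are combined with covering arguments in [2, 10]. No-regret learning of value-aware models is also studied in [21].

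Our approach has two costs. Thresholding can increase the variance of a target, and our dependence on the horizon is not optimal. Also, a stored next state cannot serve as another regression input, so we keep one transition per trajectory.

## 2 Policy Gradient Convergence Rates

Consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. A transition from $x=(s,a)$ produces a reward $r\in[0,1-\gamma]$ and a next state $s'$, so all values lie in $[0,1]$. A *critic* is a function $V:\mathcal S\to[0,1]$, and its *backup* is

$$\mathcal TV(x)=\mathbb E[\,r+\gamma V(s')\mid x\,].$$

We write $J(\pi)=\mathbb E_\rho V^\pi$, and $d^\pi$ for the normalized discounted state-action occupancy. All functions and selections are assumed measurable, and the minimizers that we use are assumed to exist.

**Definition 1.** *Critics $V_1,V_2,\dots$ form a monotone path if $V_1\le V_2\le\cdots$ pointwise, or $V_1\ge V_2\ge\cdots$ pointwise.*

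Exact policy improvement produces a monotone path. The following form of mirror ascent with one-step evaluation [8] does so even when the backups are estimated.

**Algorithm 1** Monotone Model-Based Policy Gradient

> Set $Q_0=0$ and let $\pi_1$ be uniform.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Set $V_t(s)=\langle\pi_t(\cdot|s),Q_{t-1}(s,\cdot)\rangle$.
> 2. Obtain from the model learner an estimate $Q_t$ of $\mathcal TV_t$ with $Q_{t-1}\le Q_t\le1$.
> 3. Set $\pi_{t+1}(\cdot|s)=\arg\max_{p\in\Delta(\mathcal A)}\{\eta\langle p,Q_t(s,\cdot)\rangle-D(p,\pi_t(\cdot|s))\}$.
>
> **end for**

For natural policy gradient, $D$ is the KL divergence and we put $D_0=\log|\mathcal A|$. For projected ascent on the action values, $D(p,p')=\frac12\|p-p'\|_2^2$ and $D_0=\frac12$. A standard argument gives the following rate.

**Lemma 1.** *The critics of Algorithm 1 are nondecreasing. Suppose that $-e^-\le Q_t-\mathcal TV_t\le e^+$ for all $t\le T$, where $e^\pm$ are nonnegative functions of $x$. Then for every $\eta>0$ and every stationary policy $\pi$,*

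$$J(\pi)-J(\pi_T)\le\frac1{1-\gamma}\left(\mathbb E_{d^\pi}e^-+\mathbb E_{d^{\pi_T}}e^++\frac{1+D_0/\eta}{T}\right).\tag{1}$$

*If $e^+=0$, then also $V_t\le V^{\pi_t}$ pointwise for all $t\le T$.*

*Proof.* See Section 6.1. □

We therefore need error functions $e^\pm$ that do not grow with $T$.

## 3 Thresholded Target Estimator

A *planner* has a random seed $\omega$. At each step it takes one of two actions, as a function of $\omega$ and the labels that it has received.

- **Collect.** It names a pair $x_i$. A fresh outcome $(r_i,s_i')$ is drawn at $x_i$, together with an independent $U_i\sim\mathrm{Unif}(0,1)$. These are stored and not shown.
- **Query.** It names a critic $V_t$. For each of the $n_t$ transitions stored so far, it receives the label

$$y_{i,t}=\mathbf 1\{U_i\le r_i+\gamma V_t(s_i')\}.\tag{2}$$

The *transcript* consists of $\omega$ and all labels, and it determines every $x_i$ and $V_t$. The planner is *monotone* if its critics form a monotone path whatever labels it receives. It may even know the MDP. In particular, its seed can account for a rollout that selects $x_i$.

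In the *ideal protocol*, a collect step stores only a fresh $W_i\sim\mathrm{Unif}(0,1)$, and queries return

$$y_{i,t}=\mathbf 1\{W_i\le\mathcal TV_t(x_i)\}.\tag{3}$$

**Theorem 1.** *For every monotone planner, the transcript has the same law under (2) and (3).*

*Proof.* See Section 6.2. □

The ideal protocol contains no next states, and a critic enters only through its backup. This is why the complexity of the critics disappears from our bounds.

For example, suppose that $m$ transitions are collected at a fixed pair $x$ before the first query. Under (3), their mean label is the empirical distribution function of $m$ uniform variables, evaluated at $\mathcal TV_t(x)$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] gives

$$\Pr\Big(\sup_{t\ge1}\Big|\frac1m\sum_{i=1}^m y_{i,t}-\mathcal TV_t(x)\Big|>\epsilon\Big)\le2e^{-2m\epsilon^2}.$$

This equals Hoeffding's bound for one fixed critic, although it covers infinitely many adaptive ones. Neither the thresholds nor monotonicity can simply be dropped.

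**Proposition 1.** *For every $n$ there is an MDP with $2n$ states in which the following hold for $n$ transitions from one pair.*

*(a) A monotone planner that sees only the sample means of the raw targets $r_i+\gamma V_t(s_i')$ can force an error of at least $\gamma/4$ at query $2n+1$.*

*(b) A non-monotone planner that sees only the mean labels can force an expected error of at least $\gamma/2$ at query $2n+1$.*

*Proof.* See Section 6.3. □

The second failure is not specific to our estimator. On a large enough domain, no method with $n$ samples answers more than $O(n^2)$ arbitrary adaptive mean queries to a small constant accuracy [20].

## 4 Value-Aware Least Squares

Let $\mathcal Q$ be a class of real functions on $\mathcal S\times\mathcal A$, not necessarily convex. After query $t$, fit

$$\hat q_t\in\arg\min_{q\in\mathcal Q}\sum_{i\le n_t}(q(x_i)-y_{i,t})^2,\qquad\text{and write}\quad\|g\|_t^2=\sum_{i\le n_t}g(x_i)^2.$$

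**Theorem 2.** *Let $\alpha,\zeta\ge0$ with $\alpha+\zeta\le1$, and suppose that $\mathcal Q$ contains an $\alpha$-net of size $N$ in the supremum norm. For every monotone planner, the following holds with probability at least $1-\delta$. For all $t$ such that $\|\mathcal TV_t-q\|_\infty\le\zeta$ for some $q\in\mathcal Q$,*

$$\|\hat q_t-\mathcal TV_t\|_t\le2\sqrt{\log(N^2/\delta)}+4\zeta\sqrt{n_t}+8\sqrt{\alpha n_t}.\tag{4}$$

*Proof.* See Section 6.4. □

Up to constants, (4) is the usual bound for one regression with a fixed target. We apply it with $\zeta=0$.

**Assumption 1.** *$\mathcal TV\in\mathcal Q$ for every critic $V$ that the algorithm can query.*

Suppose that $\mathcal Q$ contains the backups produced by a model class. Then Assumption 1 holds if each critic has some value equivalent model in the class. Different critics may use different models.

Given a budget of $n$ transitions, let $N_n$ be the size of a $1/n$-net of $\mathcal Q$, and put $\beta=2\sqrt{\log(N_n^2/\delta)}+8$. A *bonus* for the stored data is any function $b$ with

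$$b(x)\ge\sup\{|q(x)-q'(x)|:q,q'\in\mathcal Q,\ \|q-q'\|_t\le\beta\}.$$

Under Assumption 1, Theorem 2 shows that with probability at least $1-\delta$, every query satisfies

$$|\hat q_t-\mathcal TV_t|\le b\quad\text{pointwise, for the bonus in use at that query.}\tag{5}$$

The *linear case* is $\mathcal Q=\{\langle\phi,w\rangle:\|w\|_2\le R\}$, with known features $\phi(x)\in\mathbb R^d$ of norm at most one. Linear MDPs [11] satisfy Assumption 1 for all critics, with $R=O(\sqrt d)$. Here $N_n\le(1+2Rn)^d$, so $\beta=\tilde O(\sqrt d)$. Let $\Lambda=R^{-2}I+\sum_i\phi(x_i)\phi(x_i)^\top$. Two weight vectors in the supremum above satisfy $\|w-w'\|_\Lambda^2\le\beta^2+4$, so we may take

$$b(x)=(\beta+2)\|\phi(x)\|_{\Lambda^{-1}}.\tag{6}$$

### 4.1 Policy Gradient from One Data Set

Collect $n$ transitions at arbitrary pairs, with outcomes independent given the pairs. Run Algorithm 1 with the pessimistic [12] learner

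$$Q_t=\max\big\{Q_{t-1},\,\min\{1,\hat q_t-b\}\big\}.$$

**Theorem 3.** *Under Assumption 1, for every $\eta>0$, the following holds with probability at least $1-\delta$. For all $T$ and all stationary $\pi$, we have $V_T\le V^{\pi_T}$ pointwise and*

$$J(\pi)-J(\pi_T)\le\frac1{1-\gamma}\left(2\,\mathbb E_{d^\pi}b+\frac{1+D_0/\eta}{T}\right).$$

*Proof.* See Section 6.5. □

Only the comparator $\pi$ has to be covered by the data, and every iterate comes with a valid lower bound on its value. For greedy value iteration with a fixed bonus, a covering argument gives a similar statistical term. Here $V_T$ depends on all earlier fits, and the bound carries no charge for that.

### 4.2 Exploration

An optimistic planner produces a nonincreasing path. Let $K\ge2$ be the number of episodes, define $\beta$ with $n=K$, and put $m=\lceil\log K/(1-\gamma)\rceil$.

**Algorithm 2** Optimistic Planning with Thresholded Targets

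> Set $Q=1$.
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Compute a bonus $b_k$ from $x_1,\dots,x_{k-1}$.
> 2. For $j=1,\dots,m$: query $V=\max_aQ(\cdot,a)$, fit $\hat q$, update $Q\leftarrow\min\{Q,\max\{0,\hat q+b_k\}\}$, and record $Q_{k,j}=Q$.
> 3. Let $\pi_k$ be greedy for $Q_{k,m-h}$ at times $h=0,\dots,m-1$, and arbitrary afterwards.
> 4. Draw a time $h\ge0$ with probability $(1-\gamma)\gamma^h$. Run $\pi_k$ from $\rho$ and store only the transition at time $h$, whose pair is $x_k$.
>
> **end for**

**Theorem 4.** *Under Assumption 1, with probability at least $1-2\delta$,*

$$\sum_{k=1}^K\big(J(\pi^*)-J(\pi_k)\big)\le1+\frac4{1-\gamma}\Big(\sum_{k=1}^K\min\{1,b_k(x_k)\}+\log\frac1\delta\Big).$$

*In the linear case with the bonus (6), the right side is at most*

$$1+\frac4{1-\gamma}\Big((\beta+2)\sqrt{2dK\log(1+KR^2/d)}+\log\frac1\delta\Big)=\tilde O\Big(\frac{d\sqrt K}{1-\gamma}\Big),$$

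*and the expected running time is polynomial in $d$, $|\mathcal A|$, $K$ and $1/(1-\gamma)$.*

*Proof.* See Section 6.6. □

The order $d\sqrt K$ is already necessary for linear bandits with large action sets [5]. For general classes, the sum of bonuses is the quantity controlled by the eluder dimension [18].

The finite-horizon setting of [2, 10, 11] is a special case. Given an $H$-step linear MDP with $H\ge2$ and rewards in $[0,1]$, add the step to the state and add an absorbing state. Take $\gamma=1-1/H$ and multiply the reward at step $h$ by $(1-\gamma)\gamma^{H-h}$. The dimension becomes $dH+1$, and all returns are multiplied by $(1-\gamma)\gamma^{H-1}\ge1/(eH)$. Theorem 4 then gives regret $\tilde O(dH^3\sqrt K)$ for every $K$. The leading terms in [2, 10] have a better dependence on $H$, so our gain is in the dependence on $d$ before those terms dominate.

## 5 Value Equivalent Model Learning with a Perturbed Leader

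We now drop Assumption 1 and train explicit models on the past critics, as proposed in [25]. Let $\mathcal F$ be a finite class of MDP models, with backups $\mathcal T_f$. For a nondecreasing path, define the nonnegative increments

$$\lambda_t=\mathcal TV_t-\mathcal TV_{t-1},\qquad\lambda_t^f=\mathcal T_fV_t-\mathcal T_fV_{t-1},$$

with $\lambda_1=\mathcal TV_1$ and $\lambda_1^f=\mathcal T_fV_1$.

Before planning, store a $\mathrm{Poisson}(n)$ number of independent transitions with thresholds, drawing their pairs from a known distribution $\mu$. In this section the pairs and their number are hidden too. Query $t$ reveals only the multiset $B_t$ of pairs whose label becomes one at that query. The learner uses

$$\ell_t(f)=n\,\mathbb E_\mu\lambda_t^f-\sum_{x\in B_t}\log\lambda_t^f(x),\qquad\hat f_t\in\arg\min_{f\in\mathcal F}\Big\{\sum_{k\le t}\ell_k(f)-2G_{t,f}\Big\},$$

where the $G_{t,f}$ are independent standard Gumbel variables. The losses see a model only through its backups on the path. Hence a value equivalent model has the same losses as the environment.

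Each selected model predicts one increment. Put $\hat\lambda_t=\lambda_t^{\hat f_t}$ and

$$Q_t=\min\Big\{1,\sum_{k\le t}\hat\lambda_k\Big\}.\tag{7}$$

With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define

$$\epsilon_T^2=\min_{f\in\mathcal F}\sum_{t\le T}\mathbb E_\mu\frac{(\lambda_t^f-\lambda_t)^2}{\lambda_t^f}+\frac{3\log(2|\mathcal F|/\delta)}n.$$

The first term vanishes if some model, chosen in hindsight, satisfies $\mathcal T_fV_t=\mathcal TV_t$ for all $t\le T$.

**Theorem 5.** *Suppose that the planner chooses a nondecreasing path using only its seed and the earlier $B_k$ and $\hat f_k$. With probability at least $1-\delta$, for all $T$,*

$$\sum_{t\le T}\mathbb E_\mu\Big(\sqrt{\hat\lambda_t}-\sqrt{\lambda_t}\Big)^2\le\epsilon_T^2\qquad\text{and}\qquad\mathbb E_\mu\max_{t\le T}(Q_t-\mathcal TV_t)^2\le4\epsilon_T^2.\tag{8}$$

*Suppose further that the planner is Algorithm 1 with the learner (7), and that every stationary $\pi$ has a density $d^\pi/\mu$ with $\mathbb E_\mu(d^\pi/\mu)^2\le C$. Then on the same event, for all $T$,*

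$$J(\pi^*)-J(\pi_T)\le\frac1{1-\gamma}\left(4\sqrt C\,\epsilon_T+\frac{1+D_0/\eta}T\right).\tag{9}$$

*Proof.* See Section 6.7. □

Online learning with fresh samples controls the error averaged over iterations. In (8) the maximum over iterations is inside the expectation, which is what Lemma 1 needs. The bound is not directly comparable with the $O(\sqrt T)$ regret in [25]. Our learner has only samples and needs no smooth parameterization, but it sees the current critic before choosing a model. Its perturbation has one coordinate per model, so we make no efficiency claim for it.

## 6 Proofs

We use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $1/\delta$ with probability at most $\delta$.

### 6.1 Proof of Lemma 1

*Proof.* Fix a state and omit it from the notation. The optimality condition of the policy update gives, for every $p\in\Delta(\mathcal A)$,

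$$\eta\langle p-\pi_{t+1},Q_t\rangle\le D(p,\pi_t)-D(p,\pi_{t+1}).\tag{10}$$

Taking $p=\pi_t$ shows that $V_{t+1}=\langle\pi_{t+1},Q_t\rangle\ge\langle\pi_t,Q_t\rangle\ge V_t$.

Telescoping along a trajectory gives, for every critic $V$,

$$(1-\gamma)\big(J(\pi)-\mathbb E_\rho V\big)=\mathbb E_{d^\pi}[\mathcal TV(s,a)-V(s)].\tag{11}$$

For $V=V_t$, the right side is at most

$$\mathbb E_{d^\pi}\big[e^-+\langle\pi-\pi_{t+1},Q_t\rangle+V_{t+1}-V_t\big].$$

Sum over $t\le T$, apply (10) with $p=\pi$, and use $V_t\le V_T$. This gives

$$(1-\gamma)\big(J(\pi)-\mathbb E_\rho V_T\big)\le\mathbb E_{d^\pi}e^-+\frac{1+D_0/\eta}T.$$

Since $V_t\le\langle\pi_t,Q_t\rangle$, applying (11) to $\pi_t$ gives

$$(1-\gamma)\big(\mathbb E_\rho V_t-J(\pi_t)\big)\le\mathbb E_{d^{\pi_t}}[Q_t-\mathcal TV_t]\le\mathbb E_{d^{\pi_t}}e^+.$$

Adding the two bounds at $t=T$ proves (1). The last display, with $\rho$ a point mass, proves the final claim. □

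### 6.2 Proof of Theorem 1

*Proof.* Fix the seed, so that the planner is deterministic. Fix a finite number of steps and a prescribed sequence of labels for those steps. This history determines the pairs $x_i$, the critics $V_t$ and the order of the steps.

In either protocol, the history occurs exactly when each stored variable produces its prescribed labels for these fixed critics. We claim that the joint law of the stored variables, restricted to this event, is a product measure restricted to a product set. This follows by induction over the steps. A collect step adds an independent factor, whose law is fixed because $x_i$ is fixed on the event. A query step intersects each coordinate set with one more constraint. Therefore the probability of the history is

$$\prod_i\Pr\big(\text{a fresh draw at }x_i\text{ produces the labels prescribed for }i\big).$$

Consider one factor. Under (2), the labels are the indicators of the events $E_t=\{U\le r+\gamma V_t(s')\}$. These events are nested, since the path is monotone. Also $\Pr(E_t)=\mathcal TV_t(x_i)$, because $r+\gamma V_t(s')\in[0,1]$.

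Under (3), the labels are the indicators of $E_t'=\{W\le\mathcal TV_t(x_i)\}$. These events are nested in the same direction and have the same probabilities.

The joint law of the indicators of nested events is determined by the probabilities of the events. Hence each factor is the same in the two protocols. All finite histories therefore have the same probabilities, and these determine the law of the transcript. □

### 6.3 Proof of Proposition 1

*Proof.* Let the rewards be zero and the next state be uniform on $\{1,\dots,2n\}$.

(a) Query $V_t(s)=\frac12\mathbf 1\{s\le t\}$ for $t\le2n$. The successive differences of the answers reveal the set $S$ of sampled next states. Then query $V_{2n+1}=\frac12+\frac12\mathbf 1_S$. The path is nondecreasing. The last answer is $\gamma$, while the backup is at most $3\gamma/4$ because $|S|\le n$.

(b) Query $V_t(s)=\mathbf 1\{s=t\}$ for $t\le2n$. The answers reveal $S=\{s_i':U_i\le\gamma\}$. Then query $\mathbf 1_S$. The label of transition $i$ is $\mathbf 1\{U_i\le\gamma\}$, so the mean label has expectation $\gamma$. The backup is at most $\gamma/2$. □

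### 6.4 Proof of Theorem 2

*Proof.* The conclusion is an event of the transcript. By Theorem 1, we may work in the ideal protocol. Put $\kappa=\zeta+\alpha$ and $L=\log(N^2/\delta)$.

Fix $q,q'$ in the net, with $q$ taking values in $[-\kappa,1+\kappa]$. Write $g=q'-q$, $g_i=g(x_i)$ and $q_i=q(x_i)$, and define

$$X_i=g_i\big(\mathbf 1\{W_i\le q_i+\kappa\operatorname{sgn}g_i\}-q_i\big)-\kappa|g_i|.$$

If the $i$-th transition is never collected, set $g_i=X_i=0$.

The variables $\omega,W_1,\dots,W_{i-1}$ determine whether it is collected and, if so, its pair $x_i$. Given these variables, $X_i$ lies in an interval of length $|g_i|$. Its conditional mean is nonpositive. Indeed, the indicator has mean at most $q_i+\kappa$ when $g_i>0$, and at least $q_i-\kappa$ when $g_i<0$.

By Hoeffding's lemma, $\exp\big(\sum_{i\le m}(X_i-g_i^2/8)\big)$ is a supermartingale in $m$. Ville's inequality and a union bound show that, with probability at least $1-\delta$,

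$$\sum_{i\le m}X_i\le\frac18\sum_{i\le m}g_i^2+L\quad\text{for all }m\text{ and all such }q,q'.\tag{12}$$

Work on this event. Take any $t$ as in the theorem, and write $m=n_t$ and $y_i=y_{i,t}$. Choose $q,q'$ in the net with $\|q-\mathcal TV_t\|_\infty\le\kappa$ and $\|q'-\hat q_t\|_\infty\le\alpha$. By (3),

$$g_iy_i\le g_i\mathbf 1\{W_i\le q_i+\kappa\operatorname{sgn}g_i\}.$$

Together with (12) and $\kappa|g_i|\le g_i^2/8+2\kappa^2$, this gives

$$\sum_{i\le m}g_i(y_i-q_i)\le\frac14\|g\|_t^2+2\kappa^2m+L.\tag{13}$$

Optimality of $\hat q_t$ gives $\|q'-y\|_t\le\|q-y\|_t+\alpha\sqrt m$. Since $\|q-y\|_t\le2\sqrt m$, we get $\|q'-y\|_t^2\le\|q-y\|_t^2+5\alpha m$. Expanding the square,

$$\|g\|_t^2\le2\sum_{i\le m}g_i(y_i-q_i)+5\alpha m.$$

By (13), $\|g\|_t^2\le8\kappa^2m+4L+10\alpha m$. Finally,

$$\|\hat q_t-\mathcal TV_t\|_t\le\|g\|_t+(\alpha+\kappa)\sqrt m\le2\sqrt L+(1+\sqrt8)\zeta\sqrt m+(2+\sqrt8+\sqrt{10})\sqrt{\alpha m},$$

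where we used $\alpha\le\sqrt\alpha$. The last two constants are below $4$ and $8$. □

### 6.5 Proof of Theorem 3

*Proof.* The learner always satisfies $Q_{t-1}\le Q_t\le1$, so the planner is monotone by Lemma 1. Work on the event (5). For every $t$,

$$\mathcal TV_t-2b\le\hat q_t-b\le\mathcal TV_t\le1.$$

The backups are nonnegative and nondecreasing in $t$, so the running maximum also satisfies $\mathcal TV_t-2b\le Q_t\le\mathcal TV_t$. Apply Lemma 1 with $e^-=2b$ and $e^+=0$. □

### 6.6 Proof of Theorem 4

*Proof.* The function $Q$ stays in $[0,1]$ and never increases, so the planner is monotone. It uses stored outcomes only through their labels. Hence (5) applies, and on that event every update satisfies

$$\mathcal TV\le\hat q+b_k\le\mathcal TV+2b_k.$$

If $Q\ge Q^*$ before an update, then $\mathcal TV\ge Q^*$, so $Q\ge Q^*$ after it. Thus $Q\ge Q^*$ throughout.

Let $Q_{k,0}$ be the value of $Q$ at the start of episode $k$. Put $V_{k,j}=\max_aQ_{k,j}(\cdot,a)$ and $\bar b_k=\min\{1,b_k\}$. Since $Q\le1$,

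$$Q_{k,j}\le\mathcal TV_{k,j-1}+2\bar b_k.$$

Unroll this inequality along $\pi_k$ for $j=m,\dots,1$. Rewards are nonnegative and $\gamma^m\le1/K$, so

$$J(\pi^*)\le\mathbb E_\rho V_{k,m}\le J(\pi_k)+\frac2{1-\gamma}\mathbb E_{d^{\pi_k}}\bar b_k+\frac1K.$$

Given the past, $x_k$ has law $d^{\pi_k}$. Every random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_k\mathbb E_{d^{\pi_k}}\bar b_k\le2\sum_k\bar b_k(x_k)+2\log\frac1\delta.$$

Summing over episodes proves the first bound.

In the linear case, let $\Lambda_k$ be built from $x_1,\dots,x_{k-1}$. The elliptical potential lemma [1, Lemma 11] states that

$$\sum_{k\le K}\min\big\{1,\|\phi(x_k)\|^2_{\Lambda_k^{-1}}\big\}\le2d\log(1+KR^2/d).$$

The Cauchy–Schwarz inequality now gives the second bound.

For the running time, the algorithm solves $Km$ least squares problems over a Euclidean ball. Evaluating $Q$ takes a minimum of at most $Km+1$ explicit functions, and each rollout has expected length $1/(1-\gamma)$. □

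### 6.7 Proof of Theorem 5

*Proof.* The stored tuples $(x,r,s',u)$ form a Poisson process whose intensity $\nu$ is $n$ times the law of one tuple. Put $A_0=\emptyset$ and $A_t=\{u\le r+\gamma V_t(s')\}$. Let $\mathcal G_t$ be generated by the seed, the Gumbel variables up to time $t$, and the points in each of $A_1,\dots,A_t$.

We claim that, given $\mathcal G_t$, the points outside $A_t$ form a Poisson process with intensity $\nu$ restricted to $A_t^c$. This holds for $t=0$. Given $\mathcal G_{t-1}$, the set $A_t\supseteq A_{t-1}$ is fixed. The remaining process therefore splits into independent Poisson processes on $A_t\setminus A_{t-1}$ and $A_t^c$, which proves the claim by induction.

In particular, given $\mathcal G_{t-1}$, the batch $B_t$ is Poisson with intensity $n\lambda_t\,d\mu$. Hence, for every nonnegative $\mathcal G_{t-1}$-measurable function $\psi$,

$$\mathbb E\Big[\prod_{x\in B_t}\psi(x)\,\Big|\,\mathcal G_{t-1}\Big]=\exp\big(n\,\mathbb E_\mu[\lambda_t(\psi-1)]\big).\tag{14}$$

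Let $\ell_t^*$ be the loss with $\lambda_t$ in place of $\lambda_t^f$. It is almost surely finite. Define

$$\Delta_t(f)=\ell_t(f)-\ell_t^*,\qquad h_t(f)=\mathbb E_\mu\Big(\sqrt{\lambda_t^f}-\sqrt{\lambda_t}\Big)^2,\qquad\chi_t(f)=\mathbb E_\mu\frac{(\lambda_t^f-\lambda_t)^2}{\lambda_t^f}.$$

Apply (14) with $\psi=(\lambda_t^f/\lambda_t)^{1/2}$ and, when $\chi_t(f)<\infty$, with $\psi=\lambda_t/\lambda_t^f$. This gives

$$\mathbb E\big[e^{-\Delta_t(f)/2}\mid\mathcal G_{t-1}\big]=e^{-nh_t(f)/2},\qquad\mathbb E\big[e^{\Delta_t(f)}\mid\mathcal G_{t-1}\big]=e^{n\chi_t(f)}.\tag{15}$$

Put $w_t(f)=|\mathcal F|^{-1}\exp\big(-\frac12\sum_{k\le t}\Delta_k(f)\big)$ and $Z_t=\sum_fw_t(f)$. When $Z_t>0$, the Gumbel perturbation selects $f$ with probability $w_t(f)/Z_t$. Following the analysis of tempered posteriors in [26], consider

$$M_t=Z_t\exp\Big(\frac n2\sum_{k\le t}h_k(\hat f_k)\Big).$$

Average first over $\hat f_t$ and then over $B_t$. By (15),

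$$\mathbb E\big[Z_te^{nh_t(\hat f_t)/2}\mid\mathcal G_{t-1}\big]=\sum_fw_{t-1}(f)\,e^{nh_t(f)/2}\,\mathbb E\big[e^{-\Delta_t(f)/2}\mid\mathcal G_{t-1}\big]=Z_{t-1}.$$

So $M_t$ is a nonnegative martingale with $M_0=1$. Since $Z_T\ge w_T(f)$, Ville's inequality shows that with probability at least $1-\delta/2$, for all $T$ and $f$,

$$\frac n2\sum_{t\le T}h_t(\hat f_t)\le\log\frac{2|\mathcal F|}\delta+\frac12\sum_{t\le T}\Delta_t(f).$$

By the second identity in (15), $\exp\big(\sum_{t\le T}(\Delta_t(f)-n\chi_t(f))\big)$ is a supermartingale, if we set it to zero once some $\chi_t(f)$ is infinite. Hence, with probability at least $1-\delta/2$, for all $T$ and $f$,

$$\sum_{t\le T}\Delta_t(f)\le n\sum_{t\le T}\chi_t(f)+\log\frac{2|\mathcal F|}\delta.$$

The last two displays prove the first inequality in (8).

For the second, note that $\sum_{k\le t}\lambda_k=\mathcal TV_t\le1$, so truncation at one can only reduce the error. The triangle inequality in $\mathbb R^t$ gives, at every $x$ and for every $t\le T$,

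$$\Big|\sqrt{Q_t}-\sqrt{\mathcal TV_t}\Big|\le\Big(\sum_{k\le T}\big(\sqrt{\hat\lambda_k}-\sqrt{\lambda_k}\big)^2\Big)^{1/2}.$$

Multiply by $\sqrt{Q_t}+\sqrt{\mathcal TV_t}\le2$, take the maximum over $t$, square and integrate.

Finally, the learner (7) satisfies $Q_{t-1}\le Q_t\le1$. Apply Lemma 1 with $e^\pm=\max_{t\le T}|Q_t-\mathcal TV_t|$. By the Cauchy–Schwarz inequality, $\mathbb E_{d^\pi}e^\pm\le2\sqrt C\,\epsilon_T$ for every stationary $\pi$, which proves (9). □
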